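# Marginal distributions that determine a Markov chain with given dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite state space, a stationary Markov chain of any order is determined by its dependence function and its marginal distribution. We ask which marginal distributions $r$ on the non-negative integers have this property for every dependence function. For chains of order $d\ge2$, a sharp threshold is found at the decay $r(k)\approx (k!)^{-(d-1)}$. In particular, the Poisson distribution with mean $\lambda$ has the property at order two if and only if $\lambda<1$, and never has it at higher orders. The main tool is a determinant bound for circulations on the de Bruijn graph.

## 1 Introduction

A model for a count time series is often required to have a prescribed marginal distribution $r$, such as the Poisson distribution. Sei [10] proposed to specify the rest of a $d$-th-order Markov chain by a dependence function $H$, through the kernel

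$$
w(x_{d+1}|x_{1:d})=\exp\big(H(x_{1:(d+1)})+\kappa(x_{2:(d+1)})-\kappa(x_{1:d})-\delta(x_{d+1})\big). \tag{1}
$$

Using the Pythagorean theorem of Csiszár, Cover and Choi [3], he showed that on a finite state space exactly one such kernel has the stationary marginal $r$. No condition on $H$ is needed.

For infinite state spaces, [10] locates the difficulty in existence. Sukeda and Sei [12] treat Gaussian autoregressive models. They derive uniqueness from the Pythagorean identity, and note that it remains unclear outside the Gaussian cases. The derivation needs $\kappa$ and $\delta$ to be integrable. For $d=1$, uniqueness without integrability is known from the theory of Schrödinger bridges; see Ghosal, Nutz and Bernton [5].

We ask a question about the marginal alone: *for which $r$ does every dependence function determine the chain?* Such an $r$ is called $d$-determining. For $d\ge2$, we prove that a positive distribution $r$ on $\{0,1,2,\dots\}$

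- is $d$-determining if $\limsup_k\{(k!)^{d-1}r(k)\}^{1/k}<1$ (Theorem 1);
- is not $d$-determining if $\liminf_k k^{d-1}r(k+1)/r(k)>1$ (Theorem 2).

This answers the question whenever $k^{d-1}r(k+1)/r(k)$ has a limit in $[0,\infty]$ other than one. For the Poisson family we also settle the critical case. The Poisson distribution with mean $\lambda$ is $d$-determining if and only if $d=1$, or $d=2$ and $\lambda<1$ (Theorem 3).

The closest earlier work on the negative side concerns couplings of three variables. Simons [11] observed that the expectation of a sum of three variables is not determined by their marginals. Petrache [8] constructed a cyclically monotone three-marginal transport plan that is not optimal, for one geometrically decaying marginal and a cost that takes the value $+\infty$. Theorem 2 uses his idea of representing one marginal by an even and an odd family of configurations. On the positive side, we control solutions of linear systems by subdeterminants, a classical method in linear programming [7, 2, 4]. The new ingredient is a subdeterminant bound for the de Bruijn graph with the sharp exponential constant.

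Section 2 prepares the definitions and lemmas. The two general theorems are proved in Section 3 and applied to standard count distributions in Section 4. Section 5 discusses their scope. The determinant bound is proved in the Appendix.

## 2 Minimum information kernels and circulations

### 2.1 Kernels on a countable state space

Let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal X_m=\{0,\dots,m-1\}$. Elements of $\mathcal X$ are called symbols. The de Bruijn graph has the vertex set $\mathcal X^d$ and the edge set $\mathcal E=\mathcal X^{d+1}$. An edge $e=(e_1,\dots,e_{d+1})$ goes from $e^-=(e_1,\dots,e_d)$ to $e^+=(e_2,\dots,e_{d+1})$. The edge $(j,\dots,j)$ is the loop at $j$. Put $\mathcal E_m=\mathcal X_m^{d+1}$, and let the *level* $\ell(e)$ be the least $m$ with $e\in\mathcal E_m$.

We write $w(e)=w(e_{d+1}|e^-)$ and $\langle v,g\rangle=\sum_e v(e)g(e)$. The $\ell^1$ norm is denoted by $\|\cdot\|$.

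**Definition 1.** Let $H:\mathcal E\to\mathbb R$ and let $r$ be a probability distribution on $\mathcal X$. Consider the Markov kernels $w$ on the support of $r$ that have the form (1), with real-valued $\kappa$ and $\delta$, and that have a stationary distribution $p_w^{(d)}$ with one-dimensional marginal $r$. The set of their joint distributions $p(e)=p_w^{(d)}(e^-)w(e)$ is denoted by $\mathcal S(H,r)$. A positive distribution $r$ is *$d$-determining* if $\mathcal S(H,r)$ has exactly one element for every $H$.

Since $w$ is irreducible, $p$ and $w$ determine each other.

**Lemma 1** ([10], Theorem 2 and its proof). If $r$ has finite support, then $\mathcal S(H,r)$ has exactly one element.

The next lemma is a counterpart of the stability theorem for couplings in [5].

**Lemma 2.** Let $\|r_n-r\|\to0$ and $p_n\in\mathcal S(H,r_n)$. Then a subsequence of $(p_n)$ converges in $\ell^1$ to an element of $\mathcal S(H,r)$.

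*Proof.* The sequence $(p_n)$ is tight because its marginals converge. Along a subsequence, it converges in $\ell^1$ to a stationary distribution $p$ with marginal $r$. Let $\bar p$ be the law of $e^-$ under $p$.

We consider only symbols in the support of $r$. Let $w_n,\kappa_n,\delta_n$ correspond to $p_n$. Along a further subsequence, $w_n(e)\to w(e)\in[0,1]$ and $\delta_n(x)\to\delta(x)\in[-\infty,\infty]$ for all $e$ and $x$. Then $p(e)=\bar p(e^-)w(e)$. For every closed directed walk $c$ and all large $n$,

$$
\prod_{e\in c}w_n(e)=\exp\sum_{e\in c}\big(H(e)-\delta_n(e_{d+1})\big). \tag{2}
$$

The loop at $x$ gives $\delta(x)\ge H(x,\dots,x)$.

Given $x$, choose $e$ with $e_{d+1}=x$ and $p(e)>0$. No mass of $p$ leaves the set of vertices reachable from $e^+$ within the support of $p$. By stationarity no mass enters it, so it contains $e^-$. Thus $e$ lies on a closed walk along which $w>0$, and (2) gives $\delta(x)<\infty$.

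It follows that (2) has a positive limit for every closed walk, so $w>0$ everywhere. Hence $\kappa_n(e^+)-\kappa_n(e^-)$ converges for every $e$. After normalization at one vertex, $\kappa_n$ converges, and $w$ has the form (1). Finally, $\bar p(e^+)\ge\bar p(e^-)w(e)$ shows that $\bar p>0$ everywhere. Therefore $w(e)=p(e)/\bar p(e^-)$ is a Markov kernel with stationary distribution $\bar p$. ∎

By Lemmas 1 and 2, $\mathcal S(H,r)$ is never empty. Only uniqueness is at issue in Definition 1.

### 2.2 Circulations

For $k\in\mathcal X$, let $F_k(e)$ be the total number of coordinates of $e^-$ and $e^+$ equal to $k$, divided by $2d$. Then $\sum_kF_k=1$. For a summable $v:\mathcal E\to\mathbb R$, define

$$
\partial v(x)=\sum_{e^+=x}v(e)-\sum_{e^-=x}v(e),\qquad Mv(k)=\langle v,F_k\rangle,\qquad Av=(\partial v,Mv).
$$

We have $\|Av\|=\|\partial v\|+\|Mv\|\le3\|v\|$. If $\partial v=0$, then $v$ is called a *circulation*. All one-dimensional marginals of a circulation coincide and are equal to $Mv$. In particular, $Mv$ is integer-valued for an integer-valued circulation.

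For a finite set $G\subset\mathcal E$, let $Z(G)$ be the space of circulations supported in $G$, and let $b(G)$ be its dimension. A *cotree* $C$ is the complement in $G$ of a spanning forest, with directions ignored. We use the following standard facts; see [9, Chapter 19].

- The fundamental cycles $z_c\in\{0,\pm1\}^G$, $c\in C$, satisfy $z_c(c')=I_{\{c=c'\}}$ for $c'\in C$. They form a basis of the lattice of integer-valued circulations on $G$.
- A maximal minor of the matrix $(z_c(e))$ is $\pm1$ if its columns form a cotree, and is zero otherwise.

Define

$$
\Delta(G)=\max_{S\subset\mathcal X,\ |S|=b(G)}\big|\det(Mz_c(k))_{c\in C,\,k\in S}\big|,\qquad \Delta^*(G)=\max_{G'\subset G}\Delta(G').
$$

These numbers do not depend on the choice of cotrees. The empty determinant is one, so $\Delta^*(G)\ge1$.

**Lemma 3.** Let $G\subset\mathcal E_m$ and suppose that $M$ is injective on $Z(G)$. Then every $y$ supported in $G$ satisfies
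$$\|y\|\le2m^{3(d+1)}\Delta^*(G)\|Ay\|.$$

*Proof.* Put $N=m^{d+1}$. Write $y=y_0+\sum_{c\in C}y(c)z_c$, where $y_0$ is supported in the forest and $\partial y_0=\partial y$. Summing $\partial y_0$ over one side of a forest edge gives $|y_0(e)|\le\|\partial y\|$. Thus $\|y_0\|\le N\|\partial y\|$.

The system $\sum_cy(c)Mz_c=My-My_0$ has a nonsingular square subsystem. Its determinant is a nonzero integer, and each cofactor is bounded by $\Delta(G\setminus\{c\})$ for some $c$. Cramer's rule gives $|y(c)|\le N\Delta^*(G)\|Ay\|$. The claim follows since $|C|\le N$ and $\|z_c\|\le N$. ∎

**Lemma 4.** Let $d\ge2$.

(i) If $G\subset\mathcal E_n$, then $\Delta(G)\le n^{(d-1)b(G)}\exp(2n)$.

(ii) Fix $K\ge1$. Suppose that $G\subset\mathcal E_m$ satisfies
$$
b(G\cap\mathcal E_n)\ge n-\frac{Km}{\log m},\qquad 1\le n\le m. \tag{3}
$$
Then $\Delta(G)\le(m!)^{d-1}\exp(o(m))$ as $m\to\infty$, uniformly in $G$.

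Part (ii) is responsible for the exact location of the threshold. Both parts are proved in the Appendix.

## 3 Main results

### 3.1 First-order chains

Every positive distribution is $1$-determining. This is contained in [5, Theorem 2.4], and we recall a short argument for comparison.

If $p,p'\in\mathcal S(H,r)$, then $\log(p/p')(x,y)=f(x)+h(y)$ for some $f$ and $h$. Let $f_L$ and $h_L$ be these functions clipped to $[-L,L]$. Equality of the marginals gives
$$\sum_{x,y}(p-p')(x,y)\big(f_L(x)+h_L(y)\big)=0.$$
Every term is non-negative, so every term vanishes. Letting $L\to\infty$ gives $p=p'$.

Clipping can reverse the sign of a sum of three terms, so the argument does not extend to $d\ge2$.

### 3.2 Higher-order chains with light tails

**Theorem 1.** Let $d\ge2$. A positive distribution $r$ on $\mathcal X$ is $d$-determining if
$$\limsup_{k\to\infty}\{(k!)^{d-1}r(k)\}^{1/k}<1.$$

*Proof.* Choose $\lambda\in(0,1)$ and $C_0>0$ such that
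$$\sum_{k\ge n}r(k)\le R(n):=C_0\lambda^n/(n!)^{d-1},\qquad n\ge0.$$
Suppose that $p\ne p'$ belong to $\mathcal S(H,r)$, with kernels $w$ and $w'$. Put $g=\log(w/w')$ and fix $e_0$ with $g(e_0)\ne0$. We have $A(p-p')=0$. By (1),

$$
\langle z,g\rangle=0\quad\text{for every finitely supported $z$ with } Az=0. \tag{4}
$$

We will construct a graph that violates Lemma 4(ii). Let $m$ be large. The constants in $O(\cdot)$ below depend on neither $m$ nor $n$.

*Step 1: truncation.* Let $L=m^2$, let $\tilde g$ be $g$ clipped to $[-L,L]$, and put
$$u=\big(p\,I_{\{g\ge-L\}}-p'I_{\{g\le L\}}\big)I_{\mathcal E_m}.$$
Since $w$ and $w'$ are Markov kernels, $\langle p,\exp(-g)\rangle=\langle p',\exp(g)\rangle=1$. Hence $p(g<-L)$ and $p'(g>L)$ are at most $\exp(-L)=O(R(m))$. Also, $p$ and $p'$ each give mass at most $(d+1)R(m)$ to $\mathcal E\setminus\mathcal E_m$. Therefore

$$
\|u-(p-p')\|=O(R(m)),\qquad\|Au\|=O(R(m)). \tag{5}
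$$

Let $\phi(t)=t-1+\exp(-t)\ge0$. From $\exp(-\tilde g)\le\exp(-g)+\exp(-L)$ we obtain
$$\langle p,\tilde g\rangle\ge\langle p,\phi(\tilde g)\rangle-\exp(-L).$$
In the same way, $\langle p',-\tilde g\rangle\ge-\exp(-L)$. Together with (5), this gives

$$
\langle u,\tilde g\rangle\ge\gamma:=\tfrac12p(e_0)\phi(g(e_0))>0 \tag{6}
$$

for large $m$.

Let $\mathcal K$ be the orthant of vectors $y$ with $\operatorname{supp}y\subset\operatorname{supp}u$ and $y(e)u(e)\ge0$ for all $e$. We have $u\ge0$ where $g>L$, and $u\le0$ where $g<-L$. Thus

$$
\langle y,\tilde g\rangle\le\langle y,g\rangle,\qquad y\in\mathcal K. \tag{7}
$$

*Step 2: a sparse graph.* The weighted norm
$$W(y)=\sum_e\frac{|y(e)|}{R(\ell(e)-1)}$$
is linear on $\mathcal K$. An edge of level $n$ contains the symbol $n-1$, so $W(u)\le2(d+1)m$. Minimize $W$ over the polyhedron
$$\{y\in\mathcal K:\ Ay=Au,\ \langle y,\tilde g\rangle=\langle u,\tilde g\rangle\}.$$
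Let $v$ be an optimal vertex and let $G$ be its support. Since $v$ is a vertex, the map $y\mapsto(Ay,\langle y,\tilde g\rangle)$ is injective on vectors supported in $G$. Restricting it to $Z(G)$ gives

$$
b(G)\le m+1. \tag{8}
$$

For $1\le n\le m$, put $G_n=G\cap\mathcal E_n$ and $v_n=vI_{\mathcal E_n}$. Since $R$ is decreasing, (5) yields

$$
\|v-v_n\|\le W(v)R(n)=O(mR(n)),\qquad\|Av_n\|=O(mR(n)). \tag{9}
$$

*Step 3: large determinants at every level.* Maximize $\langle y,\tilde g\rangle$ over the vectors $y\in\mathcal K$ supported in $G_n$ with $Ay=Av_n$. The vector $v_n$ is feasible. By (7) and (4), the objective is bounded above by $\langle v_n,g\rangle$. The maximum is therefore attained at a vertex $y$, and $M$ is injective on $Z(\operatorname{supp}y)$. By (6), (9) and Lemma 3,
$$\gamma\le\langle v_n,\tilde g\rangle+L\|v-v_n\|\le L\|y\|+L\|v-v_n\|=O(m^{3d+6})\,\Delta^*(G_n)R(n).$$
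Hence, for large $m$,

$$
\Delta^*(G_n)\ge m^{-(3d+7)}\lambda^{-n}(n!)^{d-1},\qquad1\le n\le m. \tag{10}
$$

*Step 4: conclusion.* Choose $J_n\subset G_n$ with $\Delta(J_n)=\Delta^*(G_n)$. Lemma 4(i), (10) and $\log n!\ge n\log n-n$ give
$$(d-1)\big(n-b(J_n)\big)\log n\le(d+1)n+(3d+7)\log m.$$
It follows that
$$b(G_n)\ge b(J_n)\ge n-O(m/\log m)$$
for $\sqrt m\le n\le m$. The same bound is trivial for $n<\sqrt m$.

The space $Z(J_m\cap\mathcal E_n)$ is the intersection of the subspaces $Z(J_m)$ and $Z(G_n)$ of $Z(G)$. By (8),
$$b(J_m\cap\mathcal E_n)\ge b(J_m)+b(G_n)-(m+1)\ge n-O(m/\log m).$$
Lemma 4(ii) now gives $\Delta(J_m)\le(m!)^{d-1}\exp(o(m))$. Since $\lambda<1$, this contradicts (10) at $n=m$. ∎

### 3.3 Higher-order chains with heavier tails

We first give a criterion for non-uniqueness. Let $c_k$, $k\ge k_0$, be pairwise vertex-disjoint simple directed cycles of length at least two, such that the largest symbol in $c_k$ is $k+1$. For $\sigma\in\{0,1\}$, let $\mathcal F_\sigma\subset\mathcal E$ consist of

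- the edges of the cycles $c_k$ with $k\equiv\sigma\pmod2$, and
- the loops at the symbols $j$ with $j<k_0$ or $j\not\equiv\sigma\pmod2$.

**Lemma 5.** Let $r$ be a positive distribution and put $\tau=\sum_{k\ge k_0}r(k)$. Suppose that for every large $m$ there is a circulation $q_m\ge0$ supported in $\mathcal F_\sigma\cap\mathcal E_m$, where $\sigma\equiv m\pmod 2$, such that $Mq_m=r$ on $\mathcal X_m$. Then, for every $\varepsilon\in(0,\tau/2)$, there exists $H:\mathcal E\to\mathbb R$ such that
$$\{p(\mathcal F_0\setminus\mathcal F_1):p\in\mathcal S(H,r)\}\supset(\varepsilon,\tau-\varepsilon).$$

*Proof.* Put $\beta=\varepsilon^{-1}\log4$. Let $f(j)=0$ for $j<k_0$ and $f(k_0)=(-1)^{k_0+1}\beta$. For $k\ge k_0$, let $\mu_k$ be the mean of $f(e_{d+1})$ over $e\in c_k$. Since $k+1$ is the largest symbol in $c_k$, we can choose $f(k+1)$ recursively so that
$$(-1)^kf(k+1)\ge\beta,\qquad(-1)^k\mu_k\ge\beta.$$
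The cycles are simple and disjoint. Hence there is a function $\kappa_0$ such that
$$g(e)=f(e_{d+1})+\kappa_0(e^+)-\kappa_0(e^-)$$
equals $\mu_k$ on every edge of $c_k$, for all $k$. On the loop at $j$ we have $g=f(j)$. Thus $g\ge\beta$ on $\mathcal F_0\setminus\mathcal F_1$, $g\le-\beta$ on $\mathcal F_1\setminus\mathcal F_0$, and $g=0$ on $\mathcal F_0\cap\mathcal F_1$. Define

$$
H(e)=\begin{cases}0,&e\in\mathcal F_0,\\ g(e),&e\in\mathcal F_1,\\ \min(0,g(e))-\beta-e_{d+1},&\text{otherwise.}\end{cases}
$$

The functions $H_0=H$ and $H_1=H-g$ generate the same kernels (1). We have $H_\sigma=0$ on $\mathcal F_\sigma$, $H_\sigma\le-\beta$ on $\mathcal F_{1-\sigma}\setminus\mathcal F_\sigma$, and $H_\sigma(e)\le-\beta-e_{d+1}$ elsewhere. At most two edges of $\mathcal F_0\cup\mathcal F_1$ leave any vertex $x$, so

$$
\sum_{e^-=x}\exp\big(H_\sigma(e)+\beta I_{\{e\notin\mathcal F_\sigma\}}\big)\le2+\sum_{j\ge0}\exp(-j)<4. \tag{11}
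$$

Let $r_m$ be $r$ conditioned on $\mathcal X_m$. Let $p_m$ be the element of $\mathcal S(H,r_m)$, with kernel $w_m$, and let $\sigma\equiv m\pmod 2$. By (1), the function $H_\sigma-\log w_m$ has the same mean under $p_m$ and $q_m/\|q_m\|$. The latter mean is non-negative, because $H_\sigma=0$ on the support of $q_m$. Jensen's inequality and (11) give
$$\beta\,p_m(\mathcal E\setminus\mathcal F_\sigma)\le\langle p_m,\,H_\sigma+\beta I_{\mathcal E\setminus\mathcal F_\sigma}-\log w_m\rangle\le\log4.$$
The set $\mathcal F_0\cap\mathcal F_1$ consists of the loops at $j<k_0$. Therefore

$$
p_m(\mathcal F_0\setminus\mathcal F_1)\le\varepsilon\quad(m\text{ odd}),\qquad p_m(\mathcal F_0\setminus\mathcal F_1)\ge\tau-\varepsilon-o(1)\quad(m\text{ even}). \tag{12}
$$

Fix $s\in(\varepsilon,\tau-\varepsilon)$. By Lemmas 1 and 2, the element of $\mathcal S(H,(1-t)r_m+tr_{m+1})$ is continuous in $t\in[0,1]$. For each large $m$, (12) provides a value of $t$ at which it gives mass $s$ to $\mathcal F_0\setminus\mathcal F_1$. Let $m\to\infty$ and apply Lemma 2 once more. ∎

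**Theorem 2.** Let $d\ge2$ and let $r$ be a positive distribution on $\mathcal X$ such that
$$
\liminf_{k\to\infty}\frac{k^{d-1}r(k+1)}{r(k)}>1. \tag{13}
$$
Then $\mathcal S(H,r)$ is uncountable for some $H:\mathcal E\to\mathbb R$.

*Proof.* We first check that the non-increasing rearrangement $r^*$ of $r$ also satisfies (13). Let $\lambda>1$ and $r(k+1)\ge\lambda r(k)/k^{d-1}$ for $k\ge k_1\ge1$. For large $i$, the $i+1$ most probable symbols include $0,\dots,k_1$. If $k+1$ is the least symbol not among them, then $k_1\le k\le i$ and
$$r^*(i+1)\ge r(k+1)\ge\lambda r(k)/k^{d-1}\ge\lambda r^*(i)/i^{d-1}.$$
After relabeling the symbols, we may thus assume that $r$ is non-increasing.

Choose $\theta\in(0,1)$ such that $r(k)\le\theta(k-d)^{d-1}r(k+1)$ for all large $k$. For such $k$, let $n_k$ be the least positive integer $n\equiv1\pmod{d-1}$ with

$$
r(k)\le\theta n^{d-1}r(k+1). \tag{14}
$$

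Then $2\le n_k\le k-2$.

*Step 1: the cycles.* Put $n=n_k$. There is a cyclic word of length $n^{d-1}$ over $\mathcal X_n$ in which each word of length $d-1$ occurs exactly once. This is a de Bruijn sequence [1]. Repeat it $d-1$ times and insert the symbol $k$ after every $d-1$ letters. The letters from $\mathcal X_n$ are called fillers.

Each window of length $d$ in the resulting cyclic word contains one $k$ and $d-1$ consecutive fillers. If two windows coincide, they have $k$ in the same place. Their starting points then differ by $id$ positions for some $0\le i<n^{d-1}$, and their filler blocks are $i(d-1)$ letters apart. Equality of these blocks means that $n^{d-1}$ divides $i(d-1)$. Since $n$ and $d-1$ are coprime, $i=0$. Thus the windows are distinct.

Replace one occurrence of a filler by $k+1$. The windows remain distinct and form a simple cycle $c_k$. Its word contains $k$ exactly $n_k^{d-1}$ times, $k+1$ once, and each $j<n_k$ at most $(d-1)n_k^{d-2}$ times. Every vertex of $c_k$ contains $k$, and contains neither $k-1$ nor a symbol above $k+1$. The cycles are therefore vertex-disjoint.

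*Step 2: the mass of the fillers.* We claim that, if $k_0$ is large enough,

$$
T(j):=(d-1)\sum_{k\ge k_0,\ n_k>j}\frac{r(k)}{n_k}\le(1-\theta)r(j),\qquad j\in\mathcal X. \tag{15}
$$

Let $j\ge\max\{d+2/\theta,\ 2(d-1)/(1-\theta)\}$. If $n_k>j$, then $k>j$, and the minimality of $n_k$ gives
$$r(k)>\theta(n_k-d+1)^{d-1}r(k+1)\ge2r(k+1).$$
Since $r$ is non-increasing, the sum of $r(k)$ over these $k$ is at most $2r(j)$. Hence $T(j)\le2(d-1)r(j)/j\le(1-\theta)r(j)$. For the finitely many remaining $j$, use $T(j)\le(d-1)\sum_{k\ge k_0}r(k)$ and increase $k_0$.

*Step 3: the circulations.* Fix $m$. For $k=m-2,m-4,\dots$ with $k\ge k_0$, give each edge of $c_k$ the weight
$$a_k=\frac{r(k)-t(k)}{n_k^{d-1}},$$
where $t(j)$ is the total mass that the symbol $j$ receives as a filler. Since $t(k)$ involves only the weights $a_l$ with $l>k$, this is a downward recursion. By induction and (15), we have $0\le a_k\le r(k)/n_k^{d-1}$ and $t(j)\le T(j)$.

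Each of these symbols $k$ receives exactly $r(k)$. The symbol $k+1$ receives $a_k+t(k+1)$, which is at most $r(k+1)$ by (14) and (15). Every other $j\in\mathcal X_m$ receives $t(j)\le r(j)$. Place the missing mass of each symbol on its loop. The result is a circulation $q_m$ as required in Lemma 5. ∎

## 4 Examples

### 4.1 Poisson marginals

**Theorem 3.** The Poisson distribution with mean $\lambda>0$ is $d$-determining if and only if $d=1$, or $d=2$ and $\lambda<1$. Moreover, for $d=2$, $\lambda=1$ and any $\varepsilon>0$, there is an $H$ for which two elements of $\mathcal S(H,r)$ have total variation distance greater than $1-\varepsilon$.

*Proof.* We have $\{k!\,r(k)\}^{1/k}\to\lambda$ and $r(k+1)/r(k)=\lambda/(k+1)$. Section 3.1 and Theorems 1 and 2 thus cover every case except $d=2$, $\lambda=1$. In that case, we apply Lemma 5 with $k_0=0$. Since $\tau=1$, this also proves the last assertion.

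Take the cyclic words
$$c_0=(0,1),\qquad c_1=(1,1,2),\qquad c_k=(k,k,k+1,\ k,0,\ k,1,\ \dots,\ k,k-2)\quad(k\ge2).$$
For $i<j$, the vertices $(i,j)$ and $(j,i)$ occur only in $c_i$ if $j=i+1$, and only in $c_j$ otherwise. The vertex $(k,k)$ can occur only in $c_k$. Thus the cycles are simple and disjoint. The word $c_k$ contains $k$ exactly $k+1$ times, and contains $k+1$ and each $j\le k-2$ once.

Fix $m$ and consider $k\equiv m\pmod2$. Put $U_k=0$ for $k\ge m$. For $0\le k\le m-2$, put
$$U_k=r(k+1)+\frac k{k+1}U_{k+2},\qquad a_k=U_k-U_{k+2}=r(k+1)-\frac{U_{k+2}}{k+1}.$$
Since $r(k+3)\le r(k+1)/6$, downward induction gives $r(k+1)\le U_k\le2r(k+1)$ and $a_k>0$. Give each edge of $c_k$ the weight $a_k$.

The symbol $k$ receives
$$(k+1)a_k+U_{k+2}=(k+1)r(k+1)=r(k).$$
The symbol $k+1$ receives $a_k+U_{k+4}$. This is at most $r(k+1)$, because either $U_{k+4}=0$ or
$$U_{k+4}\le\frac{2r(k+3)}{(k+4)(k+5)}\le\frac{U_{k+2}}{k+1}.$$
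If $m$ is odd, the remaining symbol $0$ receives $U_3\le2r(4)<r(0)$. Adding loops as before gives $q_m$. ∎

**Example 1** (approximation by finite chains). Let $d=2$. For $\lambda<1$ and any $H$, the chains of [10] with binomial marginals $\mathrm{Bin}(N,\lambda/N)$ converge to the unique chain with the Poisson marginal as $N\to\infty$. So do the chains with truncated Poisson marginals. This follows from Theorem 3 and Lemma 2. For each $\lambda\ge1$, (12) gives an $H$ for which the truncated chains oscillate with the parity of the truncation point.

### 4.2 Other count distributions

**Example 2.** The geometric and negative binomial distributions, and the power laws $r(k)\propto(k+1)^{-s}$ with $s>1$, satisfy (13). They are not $d$-determining for any $d\ge2$. By contrast, $r(k)\propto\exp(-k^s)$ with $s>1$ is $d$-determining for every $d$.

**Example 3.** Consider the Conway–Maxwell–Poisson distribution $r(k)\propto\lambda^k/(k!)^\nu$ with $\lambda,\nu>0$. It is $d$-determining if $d<\nu+1$ and is not if $d>\nu+1$. When $d=\nu+1$, it is $d$-determining for $\lambda<1$ and is not for $\lambda>1$. Every positive integer therefore occurs as the highest order at which some marginal is determining.

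## 5 Discussion

### 5.1 Dependence functions of moderate growth

For Poisson marginals, the functions $H$ that produce non-uniqueness must grow fast. Suppose that $r$ has finite entropy and $|H(e)|\le\sum_ia(e_i)$ for an $r$-integrable function $a$. A condition of this type is used for multi-marginal transport in [6]. Under it, the Pythagorean argument of [10, 12] can be justified as follows.

Clipping $\kappa$ and applying monotone convergence shows that the positive and negative parts of $\kappa(e^+)-\kappa(e^-)$ have equal means under any stationary distribution. For $p\in\mathcal S(H,r)$, both $H$ and $\log w$ are integrable, and $\delta(x)\ge H(x,\dots,x)$. By (1), the negative part is integrable, and hence so is $\delta$.

For two solutions, $g=\log(w/w')$ has an integrable negative part under $p$ and an integrable positive part under $p'$. The same observation, applied to $\kappa-\kappa'$, gives
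$$\langle p,g\rangle=\sum_xr(x)(\delta'(x)-\delta(x))=\langle p',g\rangle.$$
The two divergence rates sum to zero, so $p=p'$.

Thus the dependence $H(x,y,z)=\alpha_1yz+\alpha_2xz$ of [10] gives a unique chain for every Poisson mean. Theorem 3 shows that a restriction on $H$ is needed at order two exactly when $\lambda\ge1$.

### 5.2 Remaining cases

Theorems 1 and 2 are a root test and a ratio test, and they leave some irregular or critical tails undecided. One such case is Example 3 with $\lambda=1$ and $d=\nu+1\ge3$. We also do not know the threshold when $H$ is restricted to sums of pair interactions $\sum_{i=1}^dh_i(x_i,x_{d+1})$.

## Appendix

## A Proof of Lemma 4

If $G\subset\mathcal E_n$, only sets $S\subset\mathcal X_n$ can give a nonzero determinant. We may therefore assume that $b=b(G)\le n$, and then $|G|\le n^d+b\le2n^d$. Fix a cotree $C$ and a set $S\subset\mathcal X_n$ attaining $\Delta(G)$. In part (ii), these conventions are used with $n=m$.

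**Part (i).** Expand each column $(Mz_c(k))_c=\sum_eF_k(e)(z_c(e))_c$ by multilinearity. The maximal minors of $(z_c(e))$ are $0$ or $\pm1$. Using $x\le\exp(x)$ and $\sum_kF_k=1$, we obtain
$$\Delta(G)\le\prod_{k\in S}\sum_{e\in G}F_k(e)\le n^{(d-1)b}\exp\big(|G|/n^{d-1}\big)\le n^{(d-1)b}\exp(2n).$$

**Part (ii).** We first refine this expansion. Let $B$ be a $b\times Q$ matrix whose $b\times b$ minors are at most $\Gamma$ in absolute value. For $\alpha_k,\beta_k\in\mathbb R^Q$, $k\in S$, and $t>0$, we claim that

$$
\big|\det\big(B(\alpha_k+\beta_k)\big)_{k\in S}\big|\le\Gamma\exp(Qt^2/2)\prod_{k\in S}\big(\|\alpha_k\|+\|\beta_k\|_2/t\big), \tag{16}
$$

where $\|\cdot\|_2$ is the Euclidean norm.

To see this, expand by multilinearity and write each $\alpha_k$ in coordinate vectors. Consider a determinant in which $s$ arguments are vectors $\beta_k$ and the others are coordinate vectors. It is a linear combination of the $\binom Qs$ maximal minors of the matrix formed by these $\beta_k$, with coefficients bounded by $\Gamma$. By the Cauchy–Schwarz inequality, the Cauchy–Binet formula and Hadamard's inequality, its absolute value is at most $\Gamma\binom Qs^{1/2}\prod\|\beta_k\|_2$. Since $\binom Qst^{2s}\le(1+t^2)^Q\le\exp(Qt^2)$, summation gives (16).

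*Decomposition into strands.* Put $\eta=\lceil Km/\log m\rceil$, so that $m-\eta\le b\le m$. Delete the edges of $G$ on which all elements of $Z(G)$ vanish. This changes neither $\Delta(G)$ nor (3). Every remaining vertex has degree at least two, where directions are ignored and loops are counted twice.

A component is either a single cycle, or consists of $V'$ vertices of degree at least three joined by $E'$ paths, possibly closed, whose interior vertices have degree two. In the latter case $2E'\ge3V'$, so the component contributes $E'-V'+1\ge E'/3$ to $b$. Thus $G$ is partitioned into at most $3m$ paths and cycles.

Cut these into as few connected pieces as possible, each with at most $m^{d-1}$ edges. We call the pieces *strands*. Their number is $Q\le3m+|G|/m^{d-1}\le5m$.

In each strand $P$, choose an edge $e_P$ of the highest level. Conservation at the vertices of degree two gives signs $s_e\in\{\pm1\}$ such that $z(e)=s_ez(e_P)$ for all $z\in Z(G)$ and $e\in P$. Define
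$$\nu_P(k)=\sum_{e\in P}s_eF_k(e),\qquad\rho_P=(\ell(e_P)+\eta)^{d-1},$$
and let
$$B=\big(\rho_Pz_c(e_P)\big)_{c,P},\qquad\xi_k=\big(\nu_P(k)/\rho_P\big)_P.$$
Then $\Delta(G)=|\det(B\xi_k)_{k\in S}|$.

*The minors of $B$.* A nonzero maximal minor equals $\pm\prod\rho_P$, where the corresponding edges $e_P$ form a cotree. A circulation is determined by its values on a cotree. Hence this cotree has at least $b(G\cap\mathcal E_n)\ge n-\eta$ edges in $\mathcal E_n$ for each $n\le m$. Its $i$-th lowest level is therefore at most $i+\eta$. Since $\eta=o(m)$, we can take

$$
\Gamma=\prod_{i=1}^m(i+2\eta)^{d-1}=\left\{m!\binom{m+2\eta}{2\eta}\right\}^{d-1}=(m!)^{d-1}\exp(o(m)). \tag{17}
$$

*Large entries.* Let $T_P=\{k:|\nu_P(k)|>m^{d-4/3}\}$. Since $\sum_k|\nu_P(k)|\le|P|\le m^{d-1}$, we have $|T_P|\le m^{1/3}$. Write $\xi_k=\alpha_k+\beta_k$, where $\alpha_k$ keeps the coordinates $P$ with $k\in T_P$ and $\beta_k$ keeps the others.

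For a vertex $x\in\mathcal X_m^d$, let $j(x)$ be the number of its coordinates in $T_P$. We have $j(x)\le1+\binom{j(x)}2$ and
$$\sum_{x\in\mathcal X_m^d}\binom{j(x)}2=\binom d2|T_P|^2m^{d-2}\le\binom d2m^{d-4/3}.$$
Each vertex occurs at most twice among the endpoints of the edges of $P$. Hence
$$\sum_{k\in T_P}|\nu_P(k)|\le\frac1{2d}\sum_{e\in P}\big(j(e^-)+j(e^+)\big)\le\frac{|P|}d+dm^{d-4/3}.$$
Divide by $\rho_P$ and sum over $P$. Since $\rho_P\ge(m/\log m)^{d-1}$ and $Q\le5m$, we get
$$\sum_k\|\alpha_k\|\le\frac1d\sum_{e\in G}(\ell(e)+\eta)^{1-d}+O\big(m^{2/3}(\log m)^{d-1}\big).$$

The edges of $C$ contribute at most $m\eta^{1-d}=o(m)$ to the last sum. The forest $G\setminus C$ has at most $n^d$ edges in $\mathcal E_n$, so its $i$-th lowest level is at least $i^{1/d}$. It contributes at most $\sum_{i=1}^{m^d}i^{1/d-1}\le dm$. Therefore

$$
\sum_k\|\alpha_k\|\le m+o(m). \tag{18}
$$

*Small entries.* We have $\sum_{k\notin T_P}\nu_P(k)^2\le m^{d-4/3}|P|$. Thus
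$$\sum_k\|\beta_k\|_2^2\le\eta^{2-2d}m^{d-4/3}|G|\le2m^{2/3}(\log m)^{2d-2}.$$
Take $t=m^{-1/12}$. Then $Qt^2=o(m)$, and the Cauchy–Schwarz inequality gives

$$
\sum_{k\in S}\|\beta_k\|_2/t=O\big(m^{11/12}(\log m)^{d-1}\big)=o(m). \tag{19}
$$

By $x\le\exp(x-1)$, (18) and (19), the product in (16) is at most $\exp(m+o(m)-b)=\exp(o(m))$. Together with (17), this gives $\Delta(G)\le(m!)^{d-1}\exp(o(m))$. All error terms depend only on $m$, $d$ and $K$. ∎

## References

[1] T. van Aardenne-Ehrenfest and N. G. de Bruijn (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 203–217.

[2] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 251–264.

[3] I. Csiszár, T. M. Cover and B.-S. Choi (1987). Conditional limit theorems under Markov conditioning. *IEEE Transactions on Information Theory*, 33, 788–801.

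[4] F. Ekbatani, B. Natura and L. A. Végh (2021). Circuit imbalance measures and linear programming. arXiv:2108.03616.

[5] P. Ghosal, M. Nutz and E. Bernton (2022). Stability of entropic optimal transport and Schrödinger bridges. arXiv:2106.03670.

[6] C. Griessler (2018). $c$-cyclical monotonicity as a sufficient criterion for optimality in the multimarginal Monge–Kantorovich problem. *Proceedings of the American Mathematical Society*, 146, 4735–4740.

[7] A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

[8] M. Petrache (2019). Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows. arXiv:1903.09817.

[9] A. Schrijver (1986). *Theory of Linear and Integer Programming*. Wiley.

[10] T. Sei (2024). Constructing Markov chains with given dependence and marginal stationary distributions. arXiv:2407.17682.

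[11] G. Simons (1977). An unexpected expectation. *Annals of Probability*, 5, 157–158.

[12] I. Sukeda and T. Sei (2026). Minimum information Markov model. arXiv:2601.06900.
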